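# Personalized PageRank dimensionality versus approximate rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized PageRank (PPR) attaches a probability vector to every node of a graph. Vial and Subramanian measured the dimension of this collection by the number of PPR vectors, called hubs, needed to approximate all the others in $l_1$. They bounded this dimension on a class of random graphs and likened it to matrix rank. However, a low-rank approximation may use arbitrary basis vectors, while hubs must be rows of the PPR matrix itself.

We determine the worst-case cost of this restriction. Suppose the PPR matrix of a directed graph is within $\epsilon$ of a rank $r$ matrix in every row. We show that, for each integer $k\ge1$, $O(r^{1+1/k}\log^3(2r))$ hubs give error $(2k+1)\epsilon$ plus an arbitrarily small constant, regardless of the size of the graph. Conversely, when $\epsilon$ is small and the restart probability is small relative to $\epsilon$, there are multigraphs on which any fixed error factor below $2k+3$ requires $\Omega((r/\log r)^{1+1/k})$ hubs. In the same regime, the worst-case number of hubs is exponential in $r$ for factors between 2 and 3, and unbounded for factors below 2. The $r^{1+1/k}$ bound is attained by a randomized polynomial-time algorithm, and it fails for general stochastic matrices.

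## 1 Introduction

The PPR vector $\pi_v$ of a node $v$ records where a random walk spends its time if it is repeatedly restarted at $v$. A graph with $n$ nodes has $n$ such vectors, usually too many to store. Jeh and Widom [8] therefore proposed storing the vectors of a few hub nodes and expressing the others through them. Vial and Subramanian [15] defined the *dimensionality* $\Delta_n(\epsilon)$ as, roughly, the least number of hubs that gives $l_1$ error below $\epsilon$. They proved it is sublinear for certain directed configuration models.

The definition in [15] is motivated as a relaxation of rank, and we ask how accurate this analogy is. **If the PPR vectors lie within $\epsilon$ of some $r$-dimensional subspace, how many hubs are needed to approximate them within $\lambda\epsilon$?** For a general stochastic matrix, exponentially many rows may be needed to achieve any nontrivial error (Claim 2).

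For PPR matrices the answer is different. Fix $\lambda\notin\{2,3,5,7,\dots\}$, and let $\epsilon$ and $\alpha/\epsilon$ be sufficiently small in terms of $\lambda$, where $\alpha$ is the restart probability. Theorems 1 and 2 give the following worst case over directed multigraphs, with constants depending on $\lambda$ and $\epsilon$.

| Error factor | Largest possible $\Delta_n(\lambda\epsilon)$ |
|---|---|
| $\lambda<2$ | unbounded, even for $r=1$ |
| $2<\lambda<3$ | $e^{\Theta(r)}$ |
| $2k+1<\lambda<2k+3$, for $k=1,2,\dots$ | $r^{1+1/k}$, up to powers of $\log r$ |

Thus the exponent of $r$ is a step function of $\lambda$. It takes the values $2,\frac32,\frac43,\dots$ and drops at the odd integers.

Section 2 gives definitions, and Section 3 reviews earlier work. The main results are in Section 4 and their algorithmic consequences in Section 5. Section 6 lists open problems. The longer proofs are in the appendices.

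## 2 Preliminaries

Let $V_n=\{1,\dots,n\}$. Measures on $V_n$ are row vectors and functions are column vectors. We write $x(J)=\sum_{j\in J}x(j)$, and $e_J$ for the indicator of $J$. Inequalities, minima, absolute values and positive parts of vectors are taken entrywise. For a matrix $M$, $\|M\|_\infty$ is the largest $l_1$ norm of a row. Logarithms are natural.

### 2.1 Personalized PageRank (PPR)

A *graph* is a directed multigraph on $V_n$ with positive out-degrees. As in [15], self-loops and parallel edges are allowed. Let $P$ be the transition matrix of its random walk. Every stochastic matrix with rational entries arises in this way.

**Definition 1.** For $\alpha\in(0,1)$, the PPR vector $\pi_v$ is row $v$ of the stochastic matrix
$$\Pi=\alpha\big(I-(1-\alpha)P\big)^{-1}=\Big(I+\tfrac{1-\alpha}{\alpha}(I-P)\Big)^{-1}. \tag{1}$$

### 2.2 PPR dimensionality

The dimensionality introduced in [15] is
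$$\Delta_n(\epsilon)=\min_{K\subset V_n}\Big(|K|+\Big|\Big\{v\notin K:\ \min_{\beta\in\mathbb R^K}\Big\|\pi_v-\alpha e_v^{\mathsf T}-\sum_{u\in K}\beta(u)\pi_u\Big\|_1\ge\epsilon\Big\}\Big|\Big).$$
It is convenient to work with $d_K(v)$, the $l_1$ distance from $\pi_v$ to the span of $\{\pi_u\}_{u\in K}$.

**Claim 1.** Let $\eta>0$.

(a) If $d_K(v)<\eta$ for all $v$, then $\Delta_n(\eta+\alpha)\le|K|$.

(b) Some $K$ with $|K|=\Delta_n(\eta)$ has $d_K(v)<\eta+\alpha$ for all $v$.

*Proof.* The term $\alpha e_v^{\mathsf T}$ changes distances by at most $\alpha$, which gives (a). For (b), also add to an optimal $K$ the nodes that it fails to approximate. ∎

Our upper and lower bounds both use the duality between $l_1$ and $l_\infty$:
$$d_K(v)=\max\{g(v):\ g=\Pi f,\ \|f\|_\infty\le1,\ g=0\text{ on }K\}. \tag{2}$$

### 2.3 Approximate rank and envelopes

**Definition 2.** For $\epsilon\in(0,1)$, the *approximate rank* and the *envelope size* are
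$$r_n(\epsilon)=\min\{\operatorname{rank}B:\ \|\Pi-B\|_\infty\le\epsilon\},$$
$$\Gamma_n(\epsilon)=\min\{\mu(V_n):\ \mu\ge0,\ \mu(V_n)\ge1,\ \|(\pi_v-\mu)_+\|_1\le\epsilon\ \ \forall v\in V_n\}.$$

The envelope size is the least mass of one measure that covers all but $\epsilon$ of every PPR vector. It is the value of a linear program. When the arguments lie in $(0,1)$, we have
$$\Gamma_n(\epsilon)\le2r_n(\epsilon),\qquad r_n(\epsilon+\alpha)\le\Delta_n(\epsilon). \tag{3}$$
The second inequality follows from Claim 1(b). For the first, let $B$ attain $r=r_n(\epsilon)$, and choose rows $b_1,\dots,b_r$ of $B$ that span the largest volume. By Cramer's rule, each row of $B$ is a combination of these with coefficients in $[-1,1]$. Hence $\mu=\sum_i|b_i|$ dominates every row of $B$, so $\|(\pi_v-\mu)_+\|_1\le\epsilon$. Its mass is at most $2r$, and we increase it to 1 if necessary.

## 3 Related work

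The closest papers are [8] and [15]. The Hubs Theorem of [8] decomposes $\pi_v$ according to visits of the walk to $K$. In [15], $K$ consists of the nodes of highest in-degree in a directed configuration model. These nodes are assumed to receive a constant fraction of the edges, so the walk reaches them quickly. This gives an upper bound on $\Delta_n(\epsilon)$ for one choice of hubs and of nonnegative coefficients. That paper leaves the minimization defining $\Delta_n(\epsilon)$ open, and it does not compare $\Delta_n$ with the best low-rank approximation. We make no assumption on the graph, and our lower bounds hold for all hub sets and all real coefficients.

Our question is also an instance of subset selection for low-rank approximation. For arbitrary matrices, the classical maximum-volume argument used for (3) gives $r$ rows with error factor $r+1$; see [16] for refinements. For the $l_1$ error summed over rows, Song, Woodruff and Zhong [13] showed that polynomially many rows cannot guarantee a factor better than $r^{1/2-o(1)}$. Mahankali and Woodruff [10] gave a nearly matching algorithm. We use the largest row error, as [15] does, and obtain factors independent of $r$ from the resolvent structure (1). As in [13], our hard instances combine a low-rank matrix with a multiple of the identity. Fornace and Lindsey [7] study subset selection for inverse graph Laplacians, in a symmetric setting with nuclear norm error.

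Several of our tools come from elsewhere. The envelope size is a smoothed Shtarkov sum, and closely related linear programs describe the cost of channel simulation [3]. We use the fact that a minimum of excessive measures is excessive [9], which appears for PageRank in [6]. The sampling step uses the margin bound of Shawe-Taylor, Bartlett, Williamson and Anthony [2, 11].

Our trade-off resembles the one for spanners and distance oracles [1, 14], although we use no reduction to them. For the structure of PPR on the configuration model, see also [4, 5], and for the unsmoothed Shtarkov sum, see [12].

## 4 Dimensionality analysis

### 4.1 Main result

By (3), few hubs imply low approximate rank, which implies a small envelope. Our key lemma leads from a small envelope back to few hubs.

**Lemma 1.** Consider any graph, any $\alpha,\epsilon,\theta\in(0,1)$ and any integer $k\ge1$. Write $\Gamma=\Gamma_n(\epsilon)$. There are a distribution on $V_n$ and an integer
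$$N\le C_{k,\theta}\,\Gamma^{1+1/k}\log^3(2\Gamma)$$
such that, with probability at least $1/2$, the set $K$ formed by $N$ independent samples satisfies
$$\max_{v\in V_n}d_K(v)\le(2k+1)(\epsilon+3\theta).$$
The constant $C_{k,\theta}$ is bounded by a fixed polynomial in $k/\theta$.

Appendix A outlines the proof and Appendix B supplies the details. There are three steps.

1. Turn the envelope into a substochastic matrix $A$ with $A\Pi\approx\Pi$, whose rows all lie below one measure $\nu$ of mass $O(\Gamma)$.
2. Sample hubs from $\nu$. Show that $A\phi$ rarely exceeds its maximum over the hubs by much, provided $\phi$ has small support.
3. For $g$ as in (2), show that raising $t$ by about $2\epsilon$ divides $\nu(\{|g|>t\})$ by about $\Gamma^{1/k}$.

After $k$ rounds of Step 3 the level set is negligible. One more application of $A$, costing about $\epsilon$, then bounds $g$ at every node. This accounts for the factor $2k+1$.

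**Theorem 1.** Consider any graph and any $\alpha,\epsilon,\delta\in(0,1)$, and suppose $r_n(\epsilon)\le r$. Then:

(a) $\Delta_n(2\epsilon+\alpha+\delta)\le(1+4/\delta)^r$.

(b) For every integer $k\ge1$,
$$\Delta_n\big((2k+1)\epsilon+\alpha+\delta\big)\le C'_{k,\delta}\,r^{1+1/k}\log^3(2r),$$
where $C'_{k,\delta}$ is bounded by a fixed polynomial in $k/\delta$. This bound also holds with $\Gamma_n(\epsilon)$ in place of $r$.

*Proof.* See Appendix C.1.

### 4.2 Matching lower bounds

The next theorem shows that the size bounds cannot be substantially improved until the error factor reaches the next threshold.

**Theorem 2.** Fix $\lambda>0$ and, in case (c), an integer $k\ge1$. There is $c>0$, depending only on these, such that the following hold whenever $0<\epsilon\le c$ and $0<\alpha\le c\epsilon$.

(a) If $\lambda<2$, then for every $n\ge1/c$ some graph has $r_n(\epsilon)=1$ and $\Delta_n(\lambda\epsilon)\ge cn$.

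(b) If $\lambda<3$, then for every integer $r\ge1/c$ some graph has $r_n(\epsilon)\le r$ and $\Delta_n(\lambda\epsilon)\ge e^{cr}$.

(c) If $\lambda<2k+3$, then for every integer $r\ge1/c$ some graph has $r_n(\epsilon)\le r$ and $\Delta_n(\lambda\epsilon)\ge c\,(r/\log r)^{1+1/k}$.

The graphs in (b) and (c) also satisfy $\Delta_n(\lambda\epsilon)\ge cn$.

*Proof.* See Appendix C.2.

The table in Section 1 follows by taking $\alpha$ and $\delta$ to be small multiples of $\epsilon$ in Theorem 1.

### 4.3 Comments on assumptions

Theorem 1(b) depends on $\Pi$ being a PPR matrix. It is not enough that its rows are probability vectors.

**Claim 2.** For each $\epsilon\in(0,1)$ there is $c>0$ with the following property. For all large $r$, some rectangular row stochastic matrix with at least $e^{cr}$ rows is within $\epsilon$ of rank $r$ in $\|\cdot\|_\infty$, yet each row is at $l_1$ distance 1 from the span of the others.

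*Proof.* See Appendix C.3.

The additive $\alpha$ in Theorem 1 comes only from the term $\alpha e_v^{\mathsf T}$ in the definition of $\Delta_n$. In Theorem 2, the number of nodes does not depend on $\alpha$. Both theorems therefore apply in the regime $\alpha=\Theta(1/\log n)$ of [15].

The graphs in Theorem 2 have large degrees, self-loops and parallel edges. We do not claim that Theorem 1 is sharp for undirected or bounded-degree graphs.

## 5 Algorithmic implications

### 5.1 Choosing hubs

The proof of Lemma 1 is constructive. Given a graph, an integer $k\ge1$, and rational $\alpha,\epsilon,\delta\in(0,1)$ with $\epsilon+\alpha<1$, proceed as follows.

1. Compute $\Pi$ and solve the linear program for $\Gamma_n(\epsilon+\alpha)$.
2. With $\theta=\delta/(10k)$, compute the measure $\nu$ of Appendix B.1 and sample the hubs from it.
3. Find the coefficients for each $v$ by $l_1$ regression.

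For fixed $k$ and $\delta$, this takes polynomial time. By (3) and Lemma 1, it uses
$$O\big(\Delta_n(\epsilon)^{1+1/k}\log^3(2\Delta_n(\epsilon))\big)$$
hubs. With probability at least $1/2$, its error is at most $(2k+1)(\epsilon+\alpha)+\delta$. Step 3 reveals whether it has succeeded, so it can be repeated.

This gives a bicriteria approximation, on every graph, to the minimization left open in [15]. The algorithm forms $\Pi$, so it does not run in subquadratic time.

### 5.2 The growth exponent of the dimensionality

Although $\Delta_n$ is a minimum over subsets, a linear program determines its growth exponent at small error.

**Corollary 1.** For any sequence of graphs with $\alpha_n\to0$, the quantity
$$\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\frac{\log X_n(\epsilon)}{\log n}$$
is the same for $X=\Delta$, $X=r$ and $X=\Gamma$.

*Proof.* The limits exist by monotonicity. Once $\alpha_n\le\epsilon<1/2$, (3) gives $\Gamma_n(2\epsilon)\le2r_n(2\epsilon)\le2\Delta_n(\epsilon)$. Theorem 1 gives
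$$\Delta_n((2k+3)\epsilon)\le C'_{k,\epsilon}\,\Gamma_n(\epsilon)^{1+1/k}\log^3(2\Gamma_n(\epsilon)).$$
Let $n\to\infty$, then $\epsilon\downarrow0$, then $k\to\infty$. ∎

We also obtain a sublinearity criterion that does not involve degrees. Let $\kappa\in(0,1)$, and suppose that in each $\pi_v$ the entries above $n^{-\kappa}$ have total mass at most $\epsilon$. The constant envelope then gives $\Gamma_n(\epsilon)\le n^{1-\kappa}$. Hence $\Delta_n((2k+1)\epsilon+\alpha+\delta)\le n^{1-\Omega(1)}$ for fixed $\delta$ and fixed $k$ with $k+1>1/\kappa$.

## 6 Conclusions

PPR dimensionality is polynomially related to approximate rank once the error may grow by a factor greater than 3 and $\alpha$ is small relative to the error. We found the worst-case exponent between any two consecutive odd factors. The behavior exactly at $\lambda=2,3,5,7,\dots$ remains open, as does the correct power of $\log r$. It would also be useful to know whether undirected graphs admit a better trade-off, and what is lost by requiring nonnegative coefficients, as in the scheme of [8].

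---

**Guide to the appendices.** Appendix A states one lemma for each step in Section 4.1 and deduces Lemma 1. Appendix B proves these three lemmas. Appendix C proves Theorems 1 and 2 and Claim 2.

## A Lemma 1 proof outline

In Appendices A and B we set
$$\zeta=\epsilon+2\theta,\qquad R=3\Gamma/\theta^3,\qquad T=(R/\theta)^{1/k},\qquad h_j=R/T^j .$$
Thus $R\ge3$, $h_0=R$ and $h_k=\theta$.

### A.1 A dominated matrix that nearly fixes $\Pi$ (Step 1)

**Lemma 2.** There are a nonnegative matrix $A$ with row sums at most 1, and a measure $\nu$ with $0<\nu(V_n)\le R$, such that
$$\|\Pi-A\Pi\|_\infty\le\zeta,\qquad A(v,\cdot)\le\nu\ \ \forall v\in V_n,\qquad \nu A\le(1+\theta/2)\nu .$$

*Proof.* See Appendix B.1.

### A.2 Sampling the hubs (Step 2)

**Lemma 3.** Let $K$ consist of $N=\lceil Ck\theta^{-4}RT\log^3R\rceil$ independent samples from $\nu/\nu(V_n)$, where $C$ is a large absolute constant. With probability at least $1/2$, the following holds. For every $j\in\{0,\dots,k-1\}$ and every $\phi$ with $\|\phi\|_\infty\le1$ and $\nu(\operatorname{supp}\phi)\le h_j$,
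$$\nu\Big(\Big\{w:\ A\phi(w)>\max_{u\in K}A\phi(u)+\theta\Big\}\Big)\le\frac{\theta h_{j+1}}8. \tag{4}$$

*Proof.* See Appendix B.2.

### A.3 Shrinking the level sets (Step 3)

**Lemma 4.** Let $K$ satisfy the conclusion of Lemma 3. Suppose $g=0$ on $K$, $\|g\|_\infty\le1$ and $\|g-Ag\|_\infty\le\zeta$. Then for $t\ge0$ and $0\le j<k$,
$$\nu(\{|g|>t\})\le h_j\quad\Longrightarrow\quad\nu(\{|g|>t+2\zeta+2\theta\})\le h_{j+1}.$$

*Proof.* See Appendix B.3.

### A.4 Completing the proof of Lemma 1

Let $K$ satisfy the conclusion of Lemma 3, and let $g=\Pi f$ be feasible in (2). Then $\|g\|_\infty\le1$, and Lemma 2 gives $\|g-Ag\|_\infty\le\zeta$.

Start from $\nu(\{|g|>0\})\le h_0$ and apply Lemma 4 a total of $k$ times. The set $H=\{|g|>2k(\zeta+\theta)\}$ then has $\nu(H)\le\theta$. Since $A(v,H)\le\nu(H)$, every node $v$ satisfies
$$|g(v)|\le\zeta+A|g|(v)\le\zeta+2k(\zeta+\theta)+\theta=(2k+1)(\epsilon+3\theta).$$
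By (2), the same bound holds for $d_K(v)$. Finally, $RT\le9\theta^{-7}\Gamma^{1+1/k}$, which gives the stated bound on $N$. ∎

## B Lemma 1 proof details

### B.1 Proof of Lemma 2

Let $\mu$ attain $\Gamma_n(\epsilon)$, and define
$$Q=\Big(I+\theta\tfrac{1-\alpha}\alpha(I-P)\Big)^{-1}.$$
By (1), this is a PPR matrix with a larger restart probability. It is therefore stochastic and commutes with $\Pi$. Since $Q^{-1}=(1-\theta)I+\theta\Pi^{-1}$,
$$\Pi=\theta Q+(1-\theta)Q\Pi,\qquad\text{and in particular}\quad Q\le\Pi/\theta. \tag{5}$$
Using (5) and $\pi_v\le\mu+(\pi_v-\mu)_+$, we obtain
$$\pi_v\le\theta Q(v,\cdot)+\pi_vQ\le\theta Q(v,\cdot)+(\pi_v-\mu)_+Q+\mu\Pi/\theta .$$
Hence $y_v=\min\{\pi_v,\mu\Pi/\theta\}$ satisfies $\|\pi_v-y_v\|_1\le\epsilon+\theta$.

By (1), a vector $y$ equals $b\Pi$ for some $b\ge0$ if and only if $y\ge(1-\alpha)yP$. Both $\pi_v$ and $\mu\Pi/\theta$ satisfy this inequality. Since $P\ge0$, so does their minimum. Thus $y_v=b_v\Pi$ with $b_v\ge0$ and $b_v(V_n)=y_v(V_n)\le1$.

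Define $A(v,\cdot)=(1-\theta)b_vQ$. This row is nonnegative and has mass at most 1. By (5),
$$A(v,\cdot)\Pi=y_v-\theta b_vQ,\qquad A(v,\cdot)\le y_v/\theta\le\mu\Pi/\theta^2 .$$
The first relation gives $\|\Pi-A\Pi\|_\infty\le\epsilon+2\theta$. Now let
$$\nu=\theta^{-2}\mu\Pi\sum_{i\ge0}(1+\theta/2)^{-i}A^i .$$
The term $i=0$ dominates every row of $A$. Shifting the index gives $\nu A\le(1+\theta/2)\nu$. Lastly, $0<\nu(V_n)\le\theta^{-2}\Gamma(1+2/\theta)\le R$. ∎

### B.2 Proof of Lemma 3

A class $\mathcal F$ of real functions *$\gamma$-shatters* points $w_1,\dots,w_m$ if there are reals $a_i$ such that, for every $\sigma\in\{\pm1\}^m$, some $F\in\mathcal F$ has $\sigma_i(F(w_i)-a_i)\ge\gamma$ for all $i$. We use the following published result, specialized to the case in which all labels are positive.

> **Margin bound** ([11]; see also [2]). There is an absolute constant $C_0$ with the following property. Let $\mathcal F$ be a class of real functions on a finite probability space. Suppose it $(\gamma/16)$-shatters no set of more than $d$ points, where $d\ge1$. Draw $N\ge2$ independent samples. Then, with probability at least $1-1/N$, every $F\in\mathcal F$ that is at least $\gamma$ at all the samples satisfies $\mathbb P[F<0]\le C_0d\log^2N/N$.

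Fix $j$, write $h=h_j\ge\theta$, and let
$$\mathcal F=\{c-A\phi:\ |c|\le2,\ \|\phi\|_\infty\le1,\ \nu(\operatorname{supp}\phi)\le h\}.$$
Suppose $\mathcal F$ $(\theta/16)$-shatters $w_1,\dots,w_m$. Take independent uniform signs $\sigma_i$, and put $Z_y=\sum_i\sigma_iA(w_i,y)$. Summing the shattering inequalities and averaging over $\sigma$ gives
$$\frac{\theta m}{16}\le\mathbb E\sup_{F\in\mathcal F}\sum_i\sigma_iF(w_i)\le2\sqrt m+\mathbb E\max_{H:\,\nu(H)\le h}\sum_{y\in H}|Z_y|. \tag{6}$$

Let $s_y^2=\sum_iA(w_i,y)^2$, which is at most $\nu(y)\sum_iA(w_i,y)$. By Cauchy–Schwarz, $\sum_{y\in H}s_y\le\sqrt{\nu(H)m}$ for every set $H$. With $\tau=\sqrt{\log R}\ge1$, Hoeffding's inequality gives
$$\mathbb E(|Z_y|-\tau s_y)_+\le2s_y\int_\tau^\infty e^{-x^2/2}\,dx\le\frac{2s_y}{\sqrt R}.$$
The last term in (6) is therefore at most
$$\tau\sqrt{hm}+\frac2{\sqrt R}\sum_{y\in V_n}s_y\le\sqrt{hm\log R}+2\sqrt m .$$
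So $\theta\sqrt m/16\le4+\sqrt{h\log R}\le5\sqrt{h\log R/\theta}$. We may thus apply the margin bound with $\gamma=\theta$ and $d=6400\,\theta^{-3}h\log R$.

For any admissible $\phi$, the function $F=\max_{u\in K}A\phi(u)+\theta-A\phi$ belongs to $\mathcal F$ and is at least $\theta$ on $K$. Hence, with probability at least $1-1/N$, for all such $\phi$ the left side of (4) is at most
$$\frac{RC_0d\log^2N}N\le6400\,C_0\,\theta h_{j+1}\frac{\log^2N}{Ck\log^2R}.$$
Since $\theta^{-1}\le R$ and $T\le R^2$, we have $N\le2CkR^{10}$. It follows that $\log^2N\le3(\log^2(2C)+101)\,k\log^2R$, and (4) holds when $C$ is large. The probability of failure for some $j$ is at most $k/N\le1/2$. ∎

### B.3 Proof of Lemma 4

Put $t'=t+2\zeta+2\theta$, $H=\{|g|>t\}$, $H'=\{|g|>t'\}$ and $p=Ae_H$. We use the hubs at nodes where $p\ge1/2$, and the near invariance of $\nu$ at the remaining nodes.

**Nodes with $p\ge1/2$.** For $\sigma\in\{\pm1\}$, let $\phi_\sigma$ equal $t+\sigma g$ on $H$ and zero elsewhere. On $H$ we have $t<|g|\le1$, so $\|\phi_\sigma\|_\infty\le2$. Write
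$$\sigma g=\phi_\sigma-te_H+\sigma g\,e_{V_n\setminus H},$$
where the last product is entrywise. Applying $A$ to the last term gives a function of absolute value at most $t(1-p)$. Therefore
$$A\phi_\sigma-t\ \le\ \sigma Ag\ \le\ A\phi_\sigma+t(1-2p). \tag{7}$$

On $K$ we have $g=0$, so $|Ag|\le\zeta$. The left inequality in (7) then gives $A\phi_\sigma\le t+\zeta$ on $K$. Apply (4) to $\phi_{1}/2$ and $\phi_{-1}/2$. We obtain a set $E$ with $\nu(E)\le\theta h_{j+1}/4$, outside of which $A\phi_\sigma\le t+\zeta+2\theta$ for both signs.

If $w\notin E$ and $p(w)\ge1/2$, the right inequality in (7) gives $|Ag(w)|\le t+\zeta+2\theta$, and so $|g(w)|\le t'$. We conclude that
$$p<1/2\quad\text{on }H'\setminus E. \tag{8}$$

**The remaining nodes.** Let $\psi=(|g|-t')_+$, so that $0\le\psi\le1$ and
$$|g|\le t+(2\zeta+2\theta)e_H+\psi .$$
For $w\in H'\setminus E$, (8) gives
$$t'+\psi(w)=|g(w)|\le\zeta+A|g|(w)\le\zeta+t+(\zeta+\theta)+A\psi(w).$$
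Thus $A\psi\ge\psi+\theta$ on $H'\setminus E$. Because $\psi\le1$, it follows that on all of $V_n$,
$$A\psi\ge(1+\theta/2)\psi+(\theta/2)e_{H'}-2e_E ;$$
the right side is nonpositive outside $H'\setminus E$.

Integrate this inequality against $\nu$. Since $\nu A\psi\le(1+\theta/2)\nu\psi$, we obtain $(\theta/2)\nu(H')\le2\nu(E)$. Hence $\nu(H')\le h_{j+1}$. ∎

## C Other proofs

### C.1 Proof of Theorem 1

For (a), let $B$ attain $r_n(\epsilon)$. Its rows lie in a ball of radius 2 in a normed space of dimension at most $r$. Let $K$ index a maximal set of rows at pairwise distance at least $\delta$. Comparing volumes gives $|K|\le(1+4/\delta)^r$. By maximality, each $\pi_v$ is at distance less than $2\epsilon+\delta$ from some $\pi_u$ with $u\in K$. Now apply Claim 1(a).

For (b), apply Lemma 1 with $\theta=\delta/(10k)$, so that $3(2k+1)\theta<\delta$. Claim 1(a) gives the bound in terms of $\Gamma_n(\epsilon)$, and (3) gives it in terms of $r$. ∎

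### C.2 Proof of Theorem 2

Let $L=2$ in case (a), and let $L=2k+3$ otherwise, with $k=0$ in case (b). Since $\lambda<L$, we can fix $\delta\in(0,1/2]$ such that
$$\frac{(1-\delta)L}{1+6\delta L}\ge\lambda+\delta .$$
Assume $\epsilon\le\delta$ and $\alpha\le\delta\epsilon$.

#### C.2.1 Reduction to a test function

**Lemma 5.** Let $W$ be a rational $n\times n$ stochastic matrix. Suppose that for every $K$ with $|K|\le m$ there is a function $g$ with
$$g=0\text{ on }K,\qquad\|g\|_\infty=L,\qquad\|g-Wg\|_\infty\le1+5\delta L. \tag{9}$$
Then some graph on $V_n$ has $r_n(\epsilon)\le\operatorname{rank}W$ and $\Delta_n(\lambda\epsilon)>m$.

*Proof.* Choose $\epsilon'\in[(1-\delta)\epsilon,\epsilon]$ so that $\rho=\frac{\alpha(1-\epsilon')}{(1-\alpha)\epsilon'}$ is rational. Since $\alpha\le\epsilon'$, we have $\rho\le1$. Take a graph with $P=(1-\rho)I+\rho W$. By (1),
$$\Pi^{-1}=\frac{I-(1-\epsilon')W}{\epsilon'},\qquad\Pi=\epsilon'I+(1-\epsilon')W\Pi .$$
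The second identity gives the rank bound. The first identity and (9) give $\|\Pi^{-1}g\|_\infty\le(1+6\delta L)/\epsilon'$. By (2),
$$\max_vd_K(v)\ge\frac{\epsilon'L}{1+6\delta L}\ge(\lambda+\delta)\epsilon\ge\lambda\epsilon+\alpha .$$
Claim 1(b) completes the proof. ∎

For case (a), let every entry of $W$ be $1/n$, where $n\ge1/\delta$. Given $|K|\le\delta n$, choose $v\notin K$ and put $g=e_{V_n\setminus K}+e_v$. Then $Wg$ is a constant within $\delta$ of 1, and $g$ takes values in $\{0,1,2\}$. So (9) holds, which proves (a).

#### C.2.2 A layered chain

Put $p=\delta/e^2$. Let $q,D,s$ be positive integers, let $n=(k+2)qD+1$, and suppose that
$$s(sD)^k\le pq,\qquad n^2e^{-\delta s}\le1/4. \tag{10}$$
The nodes consist of one sink and layers $0,\dots,k+1$ of $qD$ nodes each. We call the nodes of layer 0 *sources*. Every other layer is partitioned into $q$ *clusters* of size $D$. Each node in a layer $\ell\le k$ has a list of $s$ *targets*, drawn independently and uniformly from the clusters of layer $\ell+1$. List entries are counted with multiplicity.

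A *forward move* from such a node picks a uniform entry of its list, and then a uniform node in that cluster. A forward move from layer $k+1$ goes to the sink. The chain $W$ moves as follows.

- From a source, it makes a forward move.
- From a node in a cluster, it makes a forward move with probability $1/2$. Otherwise it moves to a uniform node of the same cluster.
- The sink is absorbing.

Every row of $W$ is a mixture of the point mass at the sink and the uniform distributions on clusters. Hence $\operatorname{rank}W\le(k+1)q+1$.

The *descendants* of a source $v$ are $v$ itself and, recursively, all nodes in the targets of descendants. A node *leans on* a set of clusters if more than $\delta s$ of its list entries lie in that set.

**Lemma 6.** Under (10), the lists can be chosen so that the following hold for every $\ell\le k$.

(i) For every source $v$ and every node $u$ in layer $\ell$, $u$ does not lean on the set of targets of the layer-$\ell$ descendants of $v$ other than $u$.

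(ii) For every set $\mathcal H$ of at most $pq$ clusters in layer $\ell+1$, at most $|\mathcal H|$ nodes lean on $\mathcal H$.

*Proof.* Let $i=\lceil\delta s\rceil$. A given node leans on a fixed set of at most $pq$ clusters with probability at most
$$\binom sip^i\le(ep/\delta)^i\le e^{-\delta s}.$$
The set in (i) has size at most $s(sD)^\ell\le pq$ and is independent of the list of $u$. So (i) fails with probability at most $n^2e^{-\delta s}\le1/4$.

For (ii), take a union bound over $h\ge1$ clusters and $h$ nodes. The failure probability is at most $\sum_{h\ge1}(n^2e^{-\delta s})^h\le1/3$. The two probabilities sum to less than 1. ∎

#### C.2.3 Constructing the test function

Fix lists as in Lemma 6, and fix any $K$ with $|K|\le\delta pqD$. We construct $g$ satisfying (9). Its absolute value will drop by 2 from one layer of clusters to the next, and its sign will flip after each hub.

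**Choosing a source.** Call a cluster *crowded* if it contains more than $\delta D$ hubs. There are at most $pq$ crowded clusters.

Working backward from layer $k+1$, let $\mathcal B_\ell$ consist of the clusters of layer $\ell$ that are crowded or contain a node leaning on $\mathcal B_{\ell+1}$. Here $\mathcal B_{k+2}=\emptyset$. By Lemma 6(ii) and induction, $|\mathcal B_\ell|$ is at most the number of crowded clusters in layers $\ell,\dots,k+1$. In particular, $|\mathcal B_\ell|\le pq$.

At most $pq$ sources lean on $\mathcal B_1$, and $pq+|K|<qD$. We can therefore choose a source $v\notin K$ that does not lean on $\mathcal B_1$.

**Assigning signs.** We give each node $u$ a sign $\sigma(u)$, and each cluster $a$ a sign $\chi(a)$, all in $\{-1,0,1\}$. Set $\sigma(v)=1$, and $\sigma=0$ at the other sources. Then proceed layer by layer.

If a cluster $a$ of layer $\ell$ is outside $\mathcal B_\ell$ and is a target of a node with nonzero sign, choose one such node $u$ and set $\chi(a)=\sigma(u)$. Otherwise set $\chi(a)=0$. For $w\in a$, set
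$$\sigma(w)=\begin{cases}\chi(a),&w\notin K,\\-\chi(a),&w\in K.\end{cases}$$
Only descendants of $v$ receive nonzero signs. We claim that for every node $u$ in a layer $\ell\le k$,
$$\chi(b)=\sigma(u)\ \text{ for all but at most }2\delta s\text{ entries }b\text{ of the list of }u. \tag{11}$$

By Lemma 6(i), at most $\delta s$ entries are targets of a descendant of $v$ other than $u$. Discard these. If $\sigma(u)=0$, every remaining entry has sign zero. If $\sigma(u)\ne0$, then $u$ is $v$ or lies in a cluster outside $\mathcal B_\ell$, so it does not lean on $\mathcal B_{\ell+1}$. After we discard at most $\delta s$ further entries, each remaining entry takes its sign from $u$. This proves (11).

**Defining $g$.** Let $c_\ell=2(k+2-\ell)$, so that $c_1=L-1$ and $c_{k+2}=0$. Set $g(v)=L$. For a cluster $a$ of layer $\ell$, set $g=\chi(a)c_\ell$ on $a\setminus K$. Set $g=0$ everywhere else. Then $g$ vanishes on $K$ and $\|g\|_\infty=L$.

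A cluster with nonzero sign is not crowded. Hence the mean of $g$ on any cluster $a$ of layer $\ell$ is within $\delta L$ of $\chi(a)c_\ell$. By (11), the mean of $g$ after a forward move from a node $u$ of layer $\ell$ is within $\delta L+2\delta\cdot2L=5\delta L$ of $\sigma(u)c_{\ell+1}$. This also holds for $\ell=k+1$, where both quantities are zero.

It follows that $g(u)-Wg(u)$ is within $5\delta L$ of the value in this table.

| Node $u$ | Value |
|---|---|
| $v$ | $L-c_1=1$ |
| another source, or the sink | $0$ |
| a non-hub in cluster $a$ of layer $\ell$ | $\chi(a)\big(c_\ell-\tfrac12c_\ell-\tfrac12c_{\ell+1}\big)=\chi(a)$ |
| a hub in cluster $a$ of layer $\ell$ | $\chi(a)\big(0-\tfrac12c_\ell+\tfrac12c_{\ell+1}\big)=-\chi(a)$ |

This proves (9). Lemma 5 now gives a graph with
$$r_n(\epsilon)\le(k+1)q+1,\qquad\Delta_n(\lambda\epsilon)>\delta pqD\ge\frac{\delta p}{k+3}\,n .$$

#### C.2.4 Choosing the parameters

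Take $q=\lfloor(r-1)/(k+1)\rfloor$, with $r$ large.

For $k=0$, let $s=\lfloor pq\rfloor$ and $D=\lfloor e^{\delta s/3}\rfloor$. Then $n^2e^{-\delta s}\le9q^2e^{-\delta s/3}$, so (10) holds for large $q$. Since $\delta pqD=e^{\Omega(r)}$, this proves (b).

For $k\ge1$, let $s=\lceil5\delta^{-1}\log q\rceil$ and $D=\lfloor(pq/s)^{1/k}/s\rfloor$. Then $1\le D\le q$ for large $q$, and $n^2e^{-\delta s}\le(k+3)^2/q$. So (10) again holds. Since $\delta pqD=\Omega((r/\log r)^{1+1/k})$, this proves (c). ∎

### C.3 Proof of Claim 2

Use the chain of Appendix C.2.2 with $k=0$, $\delta=\min\{\epsilon,1/2\}$ and the parameters of Appendix C.2.4. For each source $u$, take the row
$$x_u=\epsilon e_u^{\mathsf T}+(1-\epsilon)W(u,\cdot).$$
There are $e^{\Omega(r)}$ rows, and the matrix they form is within $\epsilon$ of rank $r$.

Fix a source $v$. Let $f$ equal 1 at $v$ and on its targets, and 0 at the other non-source nodes. This determines $Wf$ at every source. Lemma 6(i) gives $0\le Wf(u)\le\delta$ for sources $u\ne v$. At these sources, set $f(u)=-(1-\epsilon)Wf(u)/\epsilon$.

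Then $\|f\|_\infty=1$, $x_vf=1$, and $x_uf=0$ for all sources $u\ne v$. Hence $x_v$ is at distance 1 from the span of the other rows. ∎

## References

[1] I. Althöfer, G. Das, D. Dobkin, D. Joseph and J. Soares. On sparse spanners of weighted graphs. *Discrete & Computational Geometry* 9 (1993).

[2] P. Bartlett and J. Shawe-Taylor. Generalization performance of support vector machines and other pattern classifiers. In *Advances in Kernel Methods*, MIT Press, 1999.

[3] M. X. Cao, N. Ramakrishnan, M. Berta and M. Tomamichel. Channel simulation: finite blocklengths and broadcast channels. *IEEE Transactions on Information Theory* 70 (2024).

[4] P. Caputo and M. Quattropani. Mixing time of PageRank surfers on sparse random digraphs. *Random Structures & Algorithms* (2021). arXiv:1905.04993.

[5] N. Chen, N. Litvak and M. Olvera-Cravioto. Generalized PageRank on directed configuration networks. *Random Structures & Algorithms* 51 (2017).

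[6] G. Farach-Colton, M. Farach-Colton, L. A. Goldberg, H. Komlos, J. Lapinskas, R. Levi, M. Medina and M. A. Mosteiro. Graph ranking and the cost of Sybil defense. arXiv:1803.05001.

[7] M. Fornace and M. Lindsey. Column and row subset selection using nuclear scores: algorithms and theory for Nyström approximation, CUR decomposition, and graph Laplacian reduction. arXiv:2407.01698.

[8] G. Jeh and J. Widom. Scaling personalized web search. In *WWW*, 2003.

[9] J. G. Kemeny, J. L. Snell and A. W. Knapp. *Denumerable Markov Chains*. Springer, 1976.

[10] A. V. Mahankali and D. P. Woodruff. Optimal $\ell_1$ column subset selection and a fast PTAS for low rank approximation. In *SODA*, 2021. arXiv:2007.10307.

[11] J. Shawe-Taylor, P. L. Bartlett, R. C. Williamson and M. Anthony. Structural risk minimization over data-dependent hierarchies. *IEEE Transactions on Information Theory* 44 (1998).

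[12] Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission* 23 (1987).

[13] Z. Song, D. P. Woodruff and P. Zhong. Low rank approximation with entrywise $\ell_1$-norm error. In *STOC*, 2017.

[14] M. Thorup and U. Zwick. Approximate distance oracles. *Journal of the ACM* 52 (2005).

[15] D. Vial and V. Subramanian. Personalized PageRank dimensionality and algorithmic implications. arXiv:1804.02949, 2018.

[16] D. P. Woodruff and T. Yasuda. New subset selection algorithms for low rank approximation: offline and online. In *STOC*, 2023. arXiv:2304.09217.
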